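# Estimation Limits in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit uses past rewards to decide which contexts each arm will be tried on. We determine what this costs an analyst who later estimates the value of a policy without an outcome model. Fix any context distribution, any horizon $T$, and any class of lower bounds on the time-averaged propensity score. We show that a single quantity gives the minimax error, up to a factor $O(\log^{3/2}T)$. It is the smallest Rademacher complexity of a function class that approximately envelops the under-sampled regions. A balancing estimator attains this error. The lower bound applies to all estimators, even those that know the bandit algorithm.

The characterization tells us which assignment policies are simple for the purpose of estimation. Under one and the same overlap condition, and up to logarithms, the minimax error is $T^{-1/2}$ for two-armed linear rules, $T^{-1/3}$ for three-armed linear rules on a single covariate, and $T^{-s/(1+s)}$ for $s$-Hölder rules on a single covariate with $1/2\le s<1$.

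## 1 Introduction

The data collected by a contextual bandit are unevenly spread over contexts and arms, and the pattern of unevenness depends on the noise in the data. Dimakopoulou, Zhou, Athey and Imbens [3] proposed two remedies. The first is *balancing*: weight each observation by the inverse of a propensity score that is averaged over past rounds. This pooled propensity is meaningful even for deterministic algorithms. The second is *simplicity*: keep the assignment policies sparse or smooth, so that later estimation is easier. Their support for both remedies is mainly empirical. Their regret analysis assumes a correct linear model and treats each weight as fixed once its observation arrives.

This leaves two questions. Can reweighting extract all the information in a bandit's log? And what property of the assignment policies determines how much information there is?

We answer both for policy evaluation under conditions on the pooled propensity. For each $n$, consider the contexts that had fewer than $n$ rounds' worth of opportunity to receive the target arm. The difficulty of estimation is governed by the complexity of the best *envelopes* of these sets, which can be far smaller than the complexity of the sets themselves. Theorem 2 shows that this envelope complexity equals the minimax error up to logarithms, for every pooled overlap condition. Balancing weights built from the envelopes attain it.

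The resulting notion of simplicity differs from the familiar ones. With a regular context density, two-armed linear rules in any fixed dimension cost at most logarithmic factors. Three-armed linear rules on one uniform covariate are, up to a logarithm, as harmful as arbitrary rules. Smooth rules give every rate in between.

Several lines of work are close to ours. Strehl et al. [17] analyze the pooled propensity when the logging policies do not depend on the evaluation data, and they name the dependent case as an open problem. Efficiency in terms of the pooled propensity is studied in [10] for fixed policies and in [13] for sequential experiments. Methods that allow general adaptivity [6, 9, 19, 20] divide by the propensity of each round, so they need randomization within rounds. For tabular problems, Madhow et al. [15] give upper bounds in terms of visit counts. They also observe that keeping only the earliest observations in each cell removes the effect of adaptivity. In adaptive linear regression, a single coefficient can lose a factor of $\sqrt d$ in accuracy [11, 14]. For fixed designs, linear estimators of linear functionals are nearly minimax [4], a principle closely related to modern balancing methods [2]. To our knowledge, Theorem 2 is the first counterpart of that principle for arbitrary classes of adaptively chosen pooled propensities.

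## 2 Estimation Designs for Bandit Logs

There are $K\ge2$ arms, and contexts lie in a Borel set $\mathcal X\subset\mathbb R^d$. The vectors $(x_t,r_t(1),\dots,r_t(K))$, $t=1,\dots,T$, are i.i.d. Rewards lie in $[0,1]$ and are otherwise unrestricted. We write $P$ for the law of the contexts, and set $Pf=\int f\,dP$, $\langle f,g\rangle=P(fg)$ and $\|f\|^2=Pf^2$.

Before seeing $x_t$, the algorithm selects an assignment rule using the past and its own randomness. It draws $a_t$ from that rule and observes $r_t=r_t(a_t)$. For a fixed policy $\pi:\mathcal X\to\{1,\dots,K\}$, we wish to estimate
$$V=\mathbb E\,r_1(\pi(x_1)).$$

### 2.1 Pooled Propensities

Let $p_t(x)$ be the probability that the rule of round $t$ assigns arm $\pi(x)$ to context $x$. The *log* consists of the triples $(x_t,a_t,r_t)$ and the functions $p_t$. The *exposure* and the *pooled propensity* are
$$N(x)=\sum_{t=1}^Tp_t(x),\qquad \bar p(x)=N(x)/T .$$
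Both may depend on the observed rewards. Let $n^*$ be the smallest power of two greater than $T$, and let $\mathcal N=\{1,2,4,\dots,n^*\}$.

### 2.2 Envelopes

For a countable class $\Phi$ of functions on $\mathcal X$, define
$$R_n(\Phi)=\mathbb E\sup_{\phi\in\Phi\cup\{0\}}\frac1n\sum_{i=1}^n\sigma_i\phi(x_i),$$
where the $x_i\sim P$ and the uniform signs $\sigma_i$ are independent.

**Definition 1.** The *envelope complexity* of a family $\mathcal U$ of measurable subsets of $\mathcal X$ is
$$W_n(\mathcal U)=\inf_{\Phi}\Big\{R_n(\Phi)+\sup_{U\in\mathcal U}\inf_{\phi\in\Phi}P\big[(1-\phi)1_U\big]\Big\},$$
where $\Phi$ ranges over countable classes of measurable functions from $\mathcal X$ to $[0,1]$.

An envelope of $U$ must be close to one on $U$, but it is free elsewhere. The choices $\Phi=\{0\}$ and $\Phi=\{1\}$ give
$$W_n(\mathcal U)\le\min\Big\{\sup_{U\in\mathcal U}P(U),\ n^{-1/2}\Big\}.\tag{1}$$

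### 2.3 Balancing with Envelopes

**Algorithm 1 (Envelope Balancing).** *Input:* the log, and countable classes $\Phi_n$, $n\in\mathcal N$, of $[0,1]$-valued functions, fixed in advance.

1. For each $n\in\mathcal N$, use the log to choose an envelope $\phi_n\in\Phi_n$ of the set $\{N<n\}$.
2. Draw independent standard exponential variables $\eta_1,\dots,\eta_T$. Set $H_t(x)=\sum_{i\le t}\eta_ip_i(x)$ and $u_t=H_t(x_t)$.
3. Return $\hat V=\sum_tw_tr_t$, where
$$w_t=1\{a_t=\pi(x_t)\}\sum_{n\in\mathcal N,\ n<n^*}\frac2n\,1\{u_t\le n/2\}\,\big(\phi_{2n}(x_t)-\phi_n(x_t)\big).$$

The stamp $u_t$ measures how much exposure the context $x_t$ had accumulated when it arrived. If $\phi_n=1\{N<n\}$, the algorithm is close to inverse weighting by the pooled propensity. A larger envelope treats some well-sampled contexts as if they were poorly sampled. This discards data, but it makes the weights less sensitive to the noise.

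## 3 The Effects of Adaptive Assignment

### 3.1 A Synthetic Example

Let contexts be uniform on $[0,1]$, let $\pi\equiv1$, and let the reward of arm 1 be a fair coin. For $T/2$ rounds, everyone receives arm 1. Afterwards, arm 1 is withheld within distance $T^{-3}$ of each first-half context that returned zero. Thus $\bar p\ge1/2$ everywhere.

With probability tending to one, no other context falls in those neighborhoods. Weighting by $1/\bar p$ then doubles the weight of about $T/4$ zeros and changes nothing else. The normalized weighted mean, which is balanced regression on an intercept, converges to $2/5$ instead of $1/2$. Algorithm 1, with $\phi_n=0$ for $n\le T/2$ and $\phi_n=1$ otherwise, has error $O(T^{-1/2})$ by the next theorem.

### 3.2 Theoretical Guarantee

The first result places no condition on the bandit algorithm.

**Theorem 1.** Let $b_n\ge0$ be constants. Let $\Omega$ be an event, determined by the log, on which $P[(1-\phi_n)1\{N<n\}]\le b_n$ for all $n\in\mathcal N$. Then Algorithm 1 satisfies
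$$\mathbb E\big[|\hat V-V|\,1_\Omega\big]\le40\sum_{n\in\mathcal N}\big(R_n(\Phi_n)+b_n\big).$$

Now let $\mathcal G$ be any nonempty class of measurable functions from $\mathcal X$ to $[0,1]$.

**Assumption 1 (Pooled Overlap).** On every run of the algorithm, there is a $g\in\mathcal G$ with $\bar p\ge g$. The function $g$ may depend on the run.

**Definition 2.** The minimax error is
$$\mathcal E_T(\mathcal G)=\sup_{\text{algorithms}}\ \inf_{\hat V}\ \sup_{\text{reward laws}}\mathbb E|\hat V-V|,$$
where the algorithms satisfy Assumption 1. The estimator may be randomized and may depend on $P$ and on the algorithm.

**Theorem 2.** Let $\mathcal U_n=\big\{\{x:Tg(x)<n\}:g\in\mathcal G\big\}$. There is an absolute constant $c>0$ such that, for every $P$, $\mathcal G$ and $T$,
$$\frac{c}{\sqrt{\log(2T)}}\max_{n\in\mathcal N}W_n(\mathcal U_n)\ \le\ \mathcal E_T(\mathcal G)\ \le\ 40\sum_{n\in\mathcal N}W_n(\mathcal U_n).$$
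Algorithm 1 comes arbitrarily close to the upper bound. The lower bound holds for a deterministic algorithm that changes its rule at most once.

**Remark 1.** The two sides differ by a factor $O(\log^{3/2}2T)$, with no dependence on $d$, $K$, $P$ or $\mathcal G$. Assumption 1 can express any condition on $\bar p$ that is preserved when $\bar p$ increases. Examples are strict overlap, moment and tail bounds on $1/\bar p$, and the existence of a smooth or tree-structured lower bound with such properties.

**Remark 2.** The main work is the lower bound, which has three parts. First, if no simple envelopes exist, duality gives a rule that looks at pure noise and selects a set $U$. Conditionally on this selection, the mean of the noise is nonnegative on $U$ and zero elsewhere. Second, a true effect of this shape, on a randomly drawn $U$, is undetectable once it is shrunk by a logarithmic factor. This part converts a statement about conditional means into one about likelihoods, and it relies on nonnegativity. Third, a bandit can monitor many such effects and stop sampling a region at the moment when the evidence for an effect there matches the number of candidates. A real effect and a selected fluctuation then remain confounded forever.

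## 4 Which Assignment Policies Are Simple?

Take $\pi\equiv1$, and let $\Pi$ be a class of possible functions $p_t$. Define $\mathcal E_T(\Pi,C)$ as in Definition 2, for algorithms that use only rules from $\Pi$ and always end with
$$P(1/\bar p)\le C.\tag{2}$$
If the rules were fixed in advance, the estimator $\sum_t1\{a_t=1\}r_t/N(x_t)$ would be unbiased with variance at most $C/T$. Any rate slower than $T^{-1/2}$ is therefore due to adaptivity alone.

In this section, $\lesssim$ hides constants that do not depend on $T$, and $T$ is sufficiently large.

### 4.1 Linear Rules: Two Arms vs. Three Arms

With two arms and affine scores, arm 1 is assigned on a half-space. Randomizing the scores, as in Thompson sampling, gives a mixture of half-spaces. With three arms and one covariate, arm 1 can be assigned on any interval.

**Theorem 3.**

1. Let $\mathcal X\subset\mathbb R^d$ be a convex body on which $P$ has a density bounded above and away from zero. Let $\Pi$ consist of all mixtures of indicators of half-spaces, including $\emptyset$ and $\mathbb R^d$. For every $C\ge1$,
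$$T^{-1/2}\lesssim\mathcal E_T(\Pi,C)\lesssim T^{-1/2}\log^{3/2}T .$$
2. Let $P$ be uniform on $[0,1]$, and let $\Pi$ consist of the indicators of intervals. For every $C\ge42$,
$$T^{-1/3}/\log T\lesssim\mathcal E_T(\Pi,C)\lesssim T^{-1/3}.$$

The upper bound in part 1 applies, on the event (2), to two-armed linear Thompson sampling and to its balanced version in [3]. The under-sampled regions can be intricate, but each fits inside an ellipsoid that is small enough to serve as an envelope.

The upper bound in part 2 holds for arbitrary rules, so intervals are nearly the worst case. A tree of depth two can represent any interval. Restricting each round's rule to a shallow tree therefore does not, by itself, protect later estimation.

### 4.2 Smooth Rules

**Theorem 4.** Let $P$ be uniform on $[0,1]$ and let $1/2\le s<1$. Let $\Pi$ consist of all $p:[0,1]\to[0,1]$ with $|p(x)-p(x')|\le|x-x'|^s$. For every $C\ge6+12/(1-s)$,
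$$T^{-s/(1+s)}/\log T\lesssim\mathcal E_T(\Pi,C)\lesssim T^{-s/(1+s)}\log^2T .$$

Thus smoothing does help, and every exponent between $1/3$ and $1/2$ occurs. All proofs are in Appendix A.

## 5 Closing Remarks

Balancing is nearly minimax under every pooled overlap condition, provided the weights use the order of arrival and the envelopes of the under-sampled regions. A class of assignment policies is simple when those regions admit simple envelopes.

The results have limits. A logarithmic gap remains. Choosing optimal envelopes uses $P$ and may be computationally hard. The lower bounds use purpose-built algorithms, so they do not show that a particular standard algorithm is this harmful. Finally, Theorem 2 concerns conditions on the pooled propensity. Conditions on individual rounds can permit faster rates, and a characterization that includes them is open.

## Appendix A: Proofs

### A.1 Auxiliary Results

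The first lemma collects standard facts about Rademacher averages.

**Lemma 1.**

(a) If $S\subset\mathbb R^m$ is bounded and $\gamma_1,\dots,\gamma_m$ are 1-Lipschitz, then
$$\mathbb E\sup_{z\in S}\sum_i\sigma_i\gamma_i(z_i)\le\mathbb E\sup_{z\in S}\sum_i\sigma_iz_i.$$

(b) For a class $\Phi$ of $[0,1]$-valued functions and all $m,n\ge1$, we have $mR_m(\Phi)\le(m+n)R_n(\Phi)$. Also $P\phi\le2nR_n(\Phi)$ for every $\phi\in\Phi$.

(c) Let $\Phi$ consist of indicators of sets of mass at most $\rho$, with VC dimension at most $D$, where $D\ge1$. Then
$$R_n(\Phi)\le\sqrt{\frac{2D\rho\log(n+2)}n}+\frac{4D\log(n+2)}n .$$

*Proof.* Part (a) is the contraction principle [12, Chapter 4]. For (b), the sequence $mR_m$ is subadditive, and it is nondecreasing by Jensen's inequality. Also $R_1\ge P\phi/2$. For (c), symmetrization bounds the expected largest empirical mass by $\rho+2R_n$. Sauer's lemma and the maximal inequality for finite classes then give $R_n^2\le2D\log(n+2)(\rho+2R_n)/n$. Solve for $R_n$. ∎

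The second is a classical consequence of John's ellipsoid theorem.

**Lemma 2.** A bounded convex set in $\mathbb R^d$ with nonempty interior lies in an ellipsoid of at most $d^d$ times its volume.

The third is a version of the rescaling theorem for marked point processes [18]. We include a direct proof. Let $Q$ be the law of $(x_1,r_1(\pi(x_1)))$. Let $\xi'$ be a Poisson process on $\mathcal X\times[0,1]\times(0,\infty)$ with intensity $Q\otimes du$, independent of everything else.

**Lemma 3.** The point process
$$\xi=\{(x_t,r_t,u_t):a_t=\pi(x_t)\}\ \cup\ \{(x,r,u)\in\xi':u>H_T(x)\}$$
is Poisson with intensity $Q\otimes du$.

*Proof.* Take a measurable $f\ge0$ that vanishes for large $u$. Put $F=1-e^{-f}$ and
$$M_t=\exp\Big(-\sum_{i\le t}1\{a_i=\pi(x_i)\}f(x_i,r_i,u_i)+\int\!\!\int_0^{H_t(x)}F\,du\,dQ\Big).$$
Condition on the first $t-1$ rounds, on $\eta_1,\dots,\eta_{t-1}$, and on $p_t$. Define
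$$\beta(z)=\int p_t(x)\,F\big(x,r,H_{t-1}(x)+zp_t(x)\big)\,dQ .$$
Given $\eta_t=z$, the double integral in $M_t$ grows by $\int_0^z\beta$, and the new observation contributes a factor with mean $1-\beta(z)$. The conditional mean of $M_t/M_{t-1}$ is therefore
$$\int_0^\infty(1-\beta(z))\exp\Big(-\int_0^z(1-\beta)\Big)dz=1,$$
because $\int_0^\infty\beta<\infty$. Hence $\mathbb EM_T=1$. Integrating out $\xi'$ gives
$$\mathbb Ee^{-\sum_\xi f}=e^{-\iint F\,du\,dQ}\,\mathbb EM_T=e^{-\iint F\,du\,dQ}.$$
This is the Laplace functional of the stated Poisson process. ∎

### A.2 Proof of Theorem 1

Write $R_n=R_n(\Phi_n)$ and $\mu(x)=\mathbb E[r_1(\pi(x))\mid x_1=x]$. Define
$$S_n\psi=\frac2n\sum_{(x,r,u)\in\xi,\ u\le n/2}\psi(x)r,\qquad\tilde V=\sum_{n\in\mathcal N,\ n<n^*}S_n(\phi_{2n}-\phi_n).$$
The estimator $\hat V$ equals $\tilde V$ with the points of $\xi'$ removed.

*Step 1: The completed sample.* By Lemma 3, $\mathbb ES_n\psi=P(\psi\mu)$ for fixed $\psi$. Symmetrize with an independent copy of $\xi$. The points of the two copies with $u\le n/2$ form an i.i.d. sample from $Q$ of Poisson$(n)$ size, with independent uniform signs indicating the copy. Removing the absolute value costs a factor of two, and Lemma 1(a) removes the rewards. Lemma 1(b) then gives, for $m\in\{n,2n\}$,
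$$\mathbb E\sup_{\phi\in\Phi_m}|S_n\phi-P(\phi\mu)|\le\frac4n(n+m)R_m .$$
The suprema cover the data-dependent choice of envelopes. Telescoping yields
$$\mathbb E\big|\tilde V-P[(\phi_{n^*}-\phi_1)\mu]\big|\le20\sum_nR_n .$$
Since $\{N<n^*\}=\mathcal X$, on $\Omega$ we also have
$$\big|V-P[(\phi_{n^*}-\phi_1)\mu]\big|\le P(1-\phi_{n^*})+P\phi_1\le b_{n^*}+2R_1 .$$

*Step 2: The missing points.* The process $\xi'$ is independent of the log and of $\eta$. Therefore
$$\mathbb E\big[|\tilde V-\hat V|\ \big|\ \text{log}\big]\le\sum_{n<n^*}\int|\phi_{2n}-\phi_n|(x)\,\Pr\big(H_T(x)<n/2\mid\text{log}\big)\,dP(x).$$
On $\{N<n\}$, use $|\phi_{2n}-\phi_n|\le(1-\phi_n)+(1-\phi_{2n})$. When $\Omega$ occurs, this region contributes at most $b_n+b_{2n}$.

If $N(x)\ge n$, then
$$\mathbb E[e^{-H_T(x)}\mid\text{log}]=\prod_t(1+p_t(x))^{-1}\le2^{-n}.$$
So the probability in the integrand is at most $e^{n/2}2^{-n}\le e^{-n/6}$. By Lemma 1(b), this region contributes at most
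$$e^{-n/6}(2nR_n+4nR_{2n})\le5R_n+9R_{2n}.$$
Adding the bounds proves the theorem. ∎

### A.3 Proof of Theorem 2

For the upper bound, fix $\delta>0$. Choose $\Phi_n$ and $b_n$ such that $R_n(\Phi_n)+b_n\le W_n(\mathcal U_n)+\delta$, and such that every $U\in\mathcal U_n$ has some $\phi\in\Phi_n$ with $P[(1-\phi)1_U]\le b_n$. Under Assumption 1, the set $\{N<n\}$ lies in a member of $\mathcal U_n$. Let $\phi_n$ be the first element of $\Phi_n$ with $P[(1-\phi_n)1\{N<n\}]\le b_n$. Apply Theorem 1 and let $\delta\to0$.

The lower bound uses the following notion.

**Definition 3.** Let $0<\epsilon\le1/12$ and $\rho>0$. A distribution $\nu$ on finitely many pairs $(U,h)$ is an *$(n,\epsilon,\rho)$-hidden family* if:

- every pair satisfies $0\le h\le1_U$ and $Ph\ge\rho$;
- there is a $\zeta$ such that $\zeta\le\|h\|^2\le2\zeta$ for every pair;
- independent draws $h,h'$ satisfy $\mathbb E\exp\big(16n\epsilon^2\langle h,h'\rangle\big)\le10/9$.

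The last condition is the usual second-moment criterion for undetectability [1, 8]. The next lemma says that a family without simple envelopes supports a distribution meeting this criterion. It is similar in spirit to the duality between covers and spread measures used in [5].

**Lemma 4.** Suppose $W_n(\mathcal U)>\omega>0$. Put $L=3\log(20en/\omega^2)$ and $\epsilon=(160L)^{-1/2}$. Then there is an $(n,\epsilon,\omega/4)$-hidden family whose sets belong to $\mathcal U$.

*Proof.* By (1), $\omega<1$, so $L\ge1$ and $\epsilon\le1/12$.

*Step 1: Reduction to a finite family.* We claim that some finite $\mathcal U_0\subset\mathcal U$ has $W_n(\mathcal U_0)\ge\omega$. Suppose not. The set $\mathcal B=\{\phi\in L^2(P):0\le\phi\le1\}$ is weakly compact. For finite $\mathcal U_0$, consider the points $(\phi_U)\in\mathcal B^{\mathcal U}$ with
$$R_n(\{\phi_U:U\in\mathcal U_0\})+\max_{U\in\mathcal U_0}P[(1-\phi_U)1_U]\le\omega .$$
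They form a nonempty set. It is closed in the product of the weak topologies, since the left side is convex and norm-continuous in finitely many coordinates. These sets decrease as $\mathcal U_0$ grows, so by Tychonoff's theorem they have a common point. Let $\Phi$ be a countable $L^2$-dense subset of the coordinates of that point. Monotone convergence gives $W_n(\mathcal U)\le\omega$, a contradiction.

Fix such a $\mathcal U_0$. It generates a finite partition of $\mathcal X$, from which we discard the null cells. Until the end of the proof, functions are constant on cells and sets are unions of cells.

*Step 2: Selection from pure noise.* Write $Z\psi=\frac1n\sum_{i\le n}\sigma_i\psi(x_i)$. The random functional $Z$ takes finitely many values. For real-valued functions $\phi=(\phi_U)_{U\in\mathcal U_0}$, define
$$\Gamma(\phi)=\mathbb E\max\Big\{0,\ \max_U\big(Z\phi_U+P[(1-\phi_U)_+1_U]\big)\Big\}.$$
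We have $\Gamma(\phi)\ge R_n(\{\phi_U\})$. Since $Z$ has mean zero, we also have $\Gamma(\phi)\ge\max_UP[(1-\phi_U)_+1_U]$. Clipping each $\phi_U$ to $[0,1]$ increases neither of these lower bounds, by Lemma 1(a) in the first case. Hence $\Gamma(\phi)\ge\omega/2$ for all $\phi$.

Consider randomized rules that observe $Z$ and then either abstain or select a pair $(U,S)$ with $U\in\mathcal U_0$ and $S\subset U$. Give a selection the payoff
$$Z\phi_U+P[(1-\phi_U)1_S],$$
and give abstention the payoff zero. The largest expected payoff is $\Gamma(\phi)$. The rules form a polytope, and the expected payoff is affine in the rule and in $\phi$ separately. By linear programming duality, a single rule has expected payoff at least $\omega/2$ for every $\phi$.

For this rule, set $h=\mathbb E[1_S\mid U]$, with $h=0$ on abstention. Thus $0\le h\le1_U$. An affine function of $\phi$ that is bounded below has zero linear part. Reading off the constant part and the linear part gives
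$$\mathbb E\,Ph\ge\omega/2,\qquad\mathbb E[Z\psi\mid U]=\langle\psi,h\rangle.\tag{3}$$
The second identity holds for every $\psi$ and every $U$ selected with positive probability.

*Step 3: Bounding tilted means.* Since $Ph\le1$, the event $Ph\ge\omega/4$ has probability at least $\omega/4$. On that event $\|h\|^2\in[\omega^2/16,1]$. This range is covered by at most $5+2\log_2(1/\omega)\le5/\omega$ intervals of the form $[\zeta,2\zeta]$. So, for some $\zeta$, the event
$$\{Ph\ge\omega/4,\ \zeta\le\|h\|^2\le2\zeta\}$$
has probability at least $1/A$, where $A=20/\omega^2$. Let $\nu$ be the law of $(U,h)$ given this event.

For $0\le\psi\le1$, identity (3) and conditional Jensen give
$$\mathbb E_\nu e^{n\langle\psi,h\rangle}\le A\,\mathbb Ee^{nZ\psi}=A(P\cosh\psi)^n\le Ae^{2n\|\psi\|^2/3}.$$
Now let $\nu'$ be any distribution with density at most $1/q$ with respect to $\nu$, and take $\psi=\mathbb E_{\nu'}h$. Then
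$$e^{n\|\psi\|^2}\le\mathbb E_{\nu'}e^{n\langle\psi,h\rangle}\le\frac Aq\,e^{2n\|\psi\|^2/3}.$$
Consequently,
$$\|\mathbb E_{\nu'}h\|^2\le\frac3n\log\frac Aq .\tag{4}$$

*Step 4: From means to all moments.* For $\mathbf x\in\mathcal X^j$, put $q_j(\mathbf x)=\mathbb E_\nu\prod_{i\le j}h(x_i)$, with $q_0=1$. For independent draws $h,h'$ from $\nu$,
$$m_j:=\mathbb E\langle h,h'\rangle^j=\int q_j^2\,dP^j .$$
Suppose $q_j(\mathbf x)>0$. Because $0\le h\le1$, the ratio $\prod_{i\le j}h(x_i)/q_j(\mathbf x)$ is a probability density with respect to $\nu$, bounded by $1/q_j(\mathbf x)$. The mean of $h$ under this density is $q_{j+1}(\mathbf x,\cdot)/q_j(\mathbf x)$. If $q_j(\mathbf x)=0$, then $q_{j+1}(\mathbf x,\cdot)=0$. Thus (4) implies
$$m_{j+1}\le\frac3n\int q_j^2\log\frac A{q_j}\,dP^j .$$
Apply $y\log(1/y)\le y\log(1/b)+b$ with $y=q_j^2$ and $b=n^{-j}$. This gives
$$m_{j+1}\le\frac3n\Big(m_j\log A+\frac j2m_j\log n+\frac12n^{-j}\Big).$$
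Since $m_0=1$ and $L=3\log(eAn)\ge1$, induction yields $m_j\le j!\,(L/n)^j$. Therefore
$$\mathbb E\exp\big(16n\epsilon^2\langle h,h'\rangle\big)\le\sum_{j\ge0}(16\epsilon^2L)^j=\frac{10}9 .\qquad∎$$

The next lemma turns a hidden family into a bandit algorithm. Its stopping rule is the threshold decoder used with random variable-length codes [16]. Here the threshold is set so that the outcome stays ambiguous.

**Lemma 5.** Given an $(n,\epsilon,\rho)$-hidden family, there are a stopping time $\tau\in[n,16n]$ and a set $\hat U$ from the family, both deterministic functions of the first $\tau$ observations, with the following property. Suppose an algorithm has $p_t\equiv1$ for $t\le\tau$, and $p_t=0$ on $\hat U$ for $t>\tau$. Then, at any horizon, every estimator has $\mathbb E|\hat V-V|\ge\epsilon\rho/320$ for some reward law.

*Proof.* More data can only help the estimator, so assume that the horizon is at least $16n$. For $0\le f\le1/12$, let $\Pr_f$ be the law under which the target arm has a Bernoulli reward with mean $(1-f(x))/2$ and every other arm pays $1/2$. Then $V=(1-Pf)/2$.

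Put $y_t=1-2r_t(\pi(x_t))$. Relative to $\Pr_0$, an observation of the target arm has likelihood ratio $1+f(x_t)y_t$. Under $\Pr_f$, the logarithm of this ratio has mean in $[\|f\|^2/2,\|f\|^2]$ and variance at most $4\|f\|^2$. Let $k=n\epsilon^2\zeta$.

*Step 1: The case $k<100$.* Fix one pair $(U,h)$. Set $\tau=n$, $\hat U=U$ and $f=\epsilon h/20$. The Kullback–Leibler divergence of the log under $\Pr_f$ from the log under $\Pr_0$ is at most $n\|f\|^2\le1/2$. By Pinsker's inequality, any test errs with probability at least $1/4$ under one of the two laws. Their values differ by at least $\epsilon\rho/40$, which proves the claim in this case.

*Step 2: The stopping rule when $k\ge100$.* Put $B=e^{4k}$ and $M=\lceil0.45B\rceil$. Draw $(U_1,h_1),\dots,(U_M,h_M)$ independently from $\nu$. Write $f_j=\epsilon h_j$ and $\Pr_j=\Pr_{f_j}$, and define
$$\Lambda_t(j)=\prod_{i\le t}\big(1+f_j(x_i)y_i\big),\qquad\tau_j=\inf\{t:\Lambda_t(j)\ge B\}.$$
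Under $\Pr_j$, the increments of $\log\Lambda_t(j)$ have mean in $[k/(2n),2k/n]$ and variance at most $8k/n$. Kolmogorov's and Chebyshev's inequalities give
$$\Pr_j(\tau_j\le n)+\Pr_j(\tau_j>16n)\le\frac{8k}{(2k)^2}+\frac{128k}{(4k)^2}\le\frac1{10}.$$
For $i\ne j$, the process $\Lambda_t(i)$ is a submartingale under $\Pr_j$, since its factors have mean $1+\langle f_i,f_j\rangle\ge1$. Doob's inequality gives
$$\Pr_j(\tau_i\le16n)\le B^{-1}\exp\big(16n\langle f_i,f_j\rangle\big).$$

Consider the disjoint events
$$A_j=\{n\le\tau_j\le16n,\ \text{and }\tau_i>\tau_j\text{ for all }i\ne j\}.$$
Averaged over the draw of the pairs, $\frac1M\sum_j\Pr_j(A_j)$ is at least $0.9-\frac{10(M-1)}{9B}\ge0.4$. Fix pairs for which it is at least $0.4$.

On $A_j$, set $\tau=\tau_j$ and $\hat U=U_j$. If no $A_j$ occurs, set $\tau=16n$ and $\hat U=U_1$. The event $A_j\cap\{\tau_j=t\}$ is determined by the first $t$ observations, so $\tau$ is a stopping time.

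*Step 3: The ambiguity persists.* On $A_j$, the target arm is never observed on the support of $f_j$ after time $\tau_j$. So the likelihood ratio of the entire log under $\Pr_j$, relative to $\Pr_0$, equals $\Lambda_{\tau_j}(j)\le13B/12$ on $A_j$.

Let $G=\{\hat V\le1/2-\epsilon\rho/4\}$. If $\Pr_j(G^c)\le0.1$ for every $j$, then
$$\Pr_0(G)\ge\sum_j\Pr_0(G\cap A_j)\ge\frac{12}{13B}\sum_j\Pr_j(G\cap A_j)\ge\frac{12}{13}\cdot0.45\cdot0.3>0.1 .$$
The value is $1/2$ under $\Pr_0$ and at most $1/2-\epsilon\rho/2$ under each $\Pr_j$. Hence, under one of these laws, the error is at least $\epsilon\rho/4$ with probability at least $0.1$. ∎

*Completion of the proof of Theorem 2.* Choose $n\in\mathcal N$ to maximize $W_n(\mathcal U_n)$, and let $\omega$ be half of the maximum. Since $\mathcal U_{n^*}=\{\mathcal X\}$, Lemma 1(b) gives $W_{n^*}(\mathcal U_{n^*})\ge1/(2n^*)$. So $\omega\ge1/(8T)$, and $L=O(\log2T)$ in Lemma 4.

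Take $\tau$ and $\hat U$ from Lemmas 4 and 5. The algorithm follows $\pi$ until time $\tau$. Afterwards it follows $\pi$ outside $\hat U$ and plays another arm on $\hat U$.

If $\tau\ge T$, then $\bar p\equiv1$. Otherwise write $\hat U=\{Tg<n\}$ with $g\in\mathcal G$. Then $N\ge n>Tg$ on $\hat U$, and $N=T$ elsewhere. In both cases Assumption 1 holds. Lemma 5 gives an error of at least $\epsilon\omega/1280$, as required. ∎

### A.4 Proofs of Theorems 3 and 4

Write $\gamma=n/T$. By (2) and Markov's inequality, $P(\bar p<z)\le Cz$ for every $z>0$. For each upper bound we choose a cutoff $\gamma_0$ and take $\phi_n=0$ when $\gamma\le\gamma_0$. These levels contribute $O(\gamma_0)$ in Theorem 1. It remains to construct envelopes for $\gamma>\gamma_0$.

*Step 1: Upper bound for half-spaces.* Take $\gamma_0=T^{-1/2}$ and let $U=\{x\in\mathcal X:\bar p(x)<\gamma\}$. By Carathéodory's theorem, each $x\in\operatorname{conv}U$ is a convex combination of points $z_0,\dots,z_d\in U$. A half-space that contains $x$ contains some $z_i$. Since $\bar p$ is a mixture of half-space indicators,
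$$\bar p(x)\le\sum_{i=0}^d\bar p(z_i)<(d+1)\gamma .$$
Thus $P(\operatorname{conv}U)\le C(d+1)\gamma$.

If $\operatorname{conv}U$ has empty interior, take $\phi_n=0$. Otherwise, Lemma 2 and the density bounds place $U$ inside an ellipsoid of mass $O(\gamma)$. After a slight enlargement, the ellipsoid has rational coefficients. Ellipsoids have VC dimension $O(d^2)$, so Lemma 1(c) gives $b_n=0$ and
$$R_n(\Phi_n)\lesssim\sqrt{\frac{\log T}T}+\frac{\log T}n.$$
Summing over dyadic $n>\sqrt T$ proves the upper bound in Theorem 3(1). The lower bound is the usual one for a Bernoulli mean, obtained with $p_t\equiv1$.

*Step 2: Upper bound for intervals.* Take $\gamma_0=T^{-1/3}$, and $\phi_n=1$ when $\gamma>\gamma_0$. These levels contribute at most the sum of $n^{-1/2}$ over dyadic $n>T^{2/3}$, which is $O(T^{-1/3})$.

*Step 3: Upper bound for Hölder rules.* Take $\gamma_0=T^{-s/(1+s)}$. Partition $[0,1]$ into $\lceil\gamma^{-1/s}\rceil$ equal cells, and let $\phi_n$ indicate the union of the cells that meet $\{\bar p<\gamma\}$. The function $\bar p$ is itself Hölder, so this union lies in $\{\bar p<2\gamma\}$. It therefore has mass at most $2C\gamma$ and consists of at most $D$ cells, where
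$$D\lesssim\gamma^{1-1/s}\le\gamma_0^{1-1/s}=T\gamma_0^2 .$$
Unions of at most $D$ cells have VC dimension at most $D$. Lemma 1(c) gives $b_n=0$ and $R_n(\Phi_n)\lesssim\gamma_0\log T$. Summing over $n$ proves the upper bound in Theorem 4.

*Step 4: A hidden family of Cantor sets.* We use the classical link between random Cantor sets and branching processes [7]. Fix $s\in[1/2,1)$, with $s=1/2$ for Theorem 3(2). For an integer $J\ge1$, set
$$\ell_j=(J2^j)^{-1/(1-s)},\qquad j=0,\dots,J.$$
Choose the smallest $J$ for which $\ell:=\ell_J$ satisfies $\ell^{1+s}\le1/T$. Then $J\asymp\log T$ and $\ell\asymp T^{-1/(1+s)}$.

Start from $[0,\ell_0]$. Each retained interval of length $\ell_j$ has four children: closed intervals of length $\ell_{j+1}\le\ell_j/4$, one at the left end of each quarter. Retain one of the two left children and one of the two right children, uniformly and independently. Let $U$ be the union of the $2^J$ intervals retained in generation $J$. Put
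$$h=1_U,\qquad\rho=P(U)=\ell^s/J,\qquad n=\Big\lfloor\frac1{3J\ell}\Big\rfloor,\qquad\epsilon=\frac1{12}.$$

For two independent copies, $\langle h,h'\rangle=\ell Y$, where $Y$ is the size of generation $J$ in a branching process with Binomial$(2,1/2)$ offspring. Hence $16n\epsilon^2\langle h,h'\rangle\le Y/(27J)$. Iterating the offspring generating function gives $\mathbb Ee^{Y/(27J)}=1+z_J$, where
$$z_0=e^{1/(27J)}-1\le\frac1{13J},\qquad z_{j+1}=z_j+\frac{z_j^2}4 .$$
Since $1/z_{j+1}\ge1/z_j-1/4$, we get $1/z_J\ge13J-J/4\ge9$. So this is an $(n,\epsilon,\rho)$-hidden family. Lemma 5 gives an error of order at least
$$\rho\asymp T^{-s/(1+s)}/\log T .$$

*Step 5: Avoiding the Cantor set with rules from $\Pi$.* It remains to continue after time $\tau$ so that (2) holds. For large $T$ we have $\tau\le16n\le T/2$ and $n\ge1/(6J\ell)$. The set $\hat U$ therefore contributes at most $T\rho/n\le6T\ell^{1+s}\le6$ to $P(1/\bar p)$.

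The complement of $\hat U$ consists of at most $2^J+1$ gaps. There are at most two outer gaps. Each retained interval of generation $j<J$ accounts for at most one inner gap, lying between the descendants of its two retained children, and this gap has length at most $\ell_j$. Thus
$$\sum_{\text{gaps }I}|I|^{1-s}\le2+\sum_{j<J}2^j\ell_j^{1-s}=3 .\tag{5}$$

For Theorem 3(2), play the indicator of each gap $I$ for $\lceil T|I|^{1/2}/12\rceil$ rounds. By (5), this takes at most $T/4+2^J+1\le T/2$ rounds. Spend any remaining rounds on one of the gaps. Each gap contributes at most $12|I|^{1/2}$ to $P(1/\bar p)$, so $P(1/\bar p)\le6+36=42$.

For Theorem 4, play $p_t(x)=\operatorname{dist}(x,\hat U)^s$ in every round after $\tau$. This rule belongs to $\Pi$ and vanishes on $\hat U$, and it gives $\bar p\ge\operatorname{dist}(\cdot,\hat U)^s/2$. Each gap contributes at most $4|I|^{1-s}/(1-s)$ to $P(1/\bar p)$. By (5), $P(1/\bar p)\le6+12/(1-s)$. ∎
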